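\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title{Coalitions without a common clock: an inverse-square law for the value of synchronization}
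\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a finite game played repeatedly between one player, who sees all past
actions, and a coalition whose members share unlimited randomness but do not
observe the play. Each member follows a prearranged script and reads it with a
fixed clock error. The errors are independent and have the discrete Laplace law
of scale $D$. In this setting we answer the question of
Buck--Babyak--Dichter--Jiang--Zumbrun of how the lone player can obtain more than
the synchronous coalition value. The repeated game has a value $V_D$, which tends
to the asynchronous value $V_A$ as $D\to\infty$. For $m$ members with at most $N$
actions each and payoffs in $[-1,1]$, the gap $V_A-V_D$ is at most
$2\sqrt{m\log N/D}$. For two members this is the worst-case order, as long as it
is below one, when $N\ge CD^8$ and the lone player's action set is unrestricted.
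For a fixed game satisfying a nondegeneracy condition, which holds for almost
every game, the gap is either of exact order $D^{-2}$ or exponentially small. A
count of actions at the one-shot optima decides which. Both cases occur in
three-player Rock-Paper-Scissors.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}

Consider a finite game in which player 1 faces a coalition of $m\ge2$ members who
wish to minimize his payoff. Member $j$ has an action set $A_j$ with at most $N$
elements, and payoffs lie in $[-1,1]$. For a probability law $\pi$ on
$\prod_jA_j$, let $g_i(\pi)$ be the expected payoff of player 1's action $i$, and
put $\phi(\pi)=\max_ig_i(\pi)$. A \emph{profile} $\mu=(\mu^1,\dots,\mu^m)$ of mixed
strategies is identified with its product law when it is an argument of $g_i$ or
$\phi$. Buck, Babyak, Dichter, Jiang and Zumbrun \cite{BBDJZ} compare the
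\emph{synchronous} and \emph{asynchronous} values
\[
 V_S=\min_\pi\phi(\pi)\ \le\ V_A=\min_\mu\phi(\mu).
\]
Up to sign, $V_A$ is the team-maxmin value of von Stengel and Koller \cite{vSK}.

In several symmetric zero-sum games, including three-player continuous Guts Poker,
they find $V_S<V_A=0$. Opponents who randomize independently then cannot force a
loss on player 1, and yet no strategy guarantees him more than $V_S$. Following
\cite{BLPWZ}, they identify as the main remaining problem how he might turn the
coalition's lack of synchronization into a better return.

\subsection{Objectives}

Repetition alone does not help him. The members can draw independent samples from
an optimal $\pi$ in advance and play one sample in each round. This plan needs more
than shared randomness, however: the members must also agree on which round it is.
We ask what remains of their advantage when they keep the shared randomness and
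lose the common clock.

Before play, the coalition secretly chooses \emph{scripts}
$Y^j=(Y^j_u)_{u\in\Z}\in A_j^{\Z}$, with any joint law. Independent clock errors
$\Delta_1,\dots,\Delta_m$ are then drawn, once and for all, with
\begin{equation}\label{laplace}
 \Pb(\Delta_j=d)\propto e^{-|d|/D},\qquad d\in\Z,
\end{equation}
where $D\ge1$ is an integer. Note that $\E|\Delta_j|=1/\sinh(1/D)\le D$. In round
$t\ge1$, member $j$ plays $Y^j_{t+\Delta_j}$. The members receive no feedback.
Player 1 sees all past actions, but is told neither the scripts nor the errors.

Let $V_{D,T}$ be the value of the zero-sum game whose payoff is his expected
average over $T$ rounds. It exists by the minimax theorem, since he has finitely
many pure strategies. The sequence $TV_{D,T}$ is superadditive, because he can
restart at any time. Hence
\[
 V_D:=\lim_{T\to\infty}V_{D,T}=\sup_TV_{D,T},\qquad V_S\le V_D\le V_A .
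\]
By repeating an optimal $T$-round strategy with $T$ large, he secures $V_D-\eps$ in
expected long-run average against all scripts.

Other limits on a coalition's ability to correlate are well studied: imperfect
monitoring \cite{GT,GH}, bounded memory \cite{BN,BP}, a limited rate of common
randomness \cite{Cu}, and limited access to shared random sources \cite{BHT}. The
closest in spirit is Gossner and Tomala's work \cite{GT}, where the value is also
governed by the law of the coalition's next action as seen by its opponent. Unknown
time shifts are classical in information theory, where they prevent time sharing
between transmitters \cite{HH}. We know of no earlier study of $V_D$.

\subsection{Results}

The first result holds for every finite game.

\begin{theorem}\label{t:general}
For all $D$,
\[
 0\le V_A-V_D\le 2\sqrt{m\log N/D}.
\]
Conversely, there are absolute constants $c,C>0$ with the following property. If
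$N\ge CD^8$, there is a game with $m=2$, with at most $N$ actions for each member
and no restriction on the number for player 1, in which
$V_A-V_D\ge c\min\{1,\sqrt{\log N/D}\}$.
\end{theorem}

For a typical fixed game the gap is far smaller. Call a profile $o$ an
\emph{optimum} if $\phi(o)=V_A$. Let $R=\{i:g_i(o)=V_A\}$ be the set of best
replies to it. Let $\cT$ be the space of $u=(u^1,\dots,u^m)$ such that each $u^j$
sums to zero and vanishes off $\supp o^j$. With differentials taken at $o$, put
\[
 r=|R|,\qquad k=\dim\cT=\sum_j(|\supp o^j|-1),\qquad
 K=\{u\in\cT: dg_i(u)=0\text{ for all }i\in R\}.
\]

\begin{definition}\label{d:regular}
An optimum $o$ is \emph{regular} if there is a probability vector $x$ with support
$R$ such that the following hold for $g_x=\sum_ix_ig_i$.
\begin{itemize}
\item[(R1)] For each $j$, the actions of member $j$ that minimize $g_x$ against the
other members' strategies $o^{-j}$ are exactly those in $\supp o^j$.
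\item[(R2)] The linear forms $dg_i|_\cT$, $i\in R$, have rank $r-1$.
\item[(R3)] The Hessian of $g_x$ is positive definite on $K$.
\end{itemize}
Then $\dim K=k-r+1$. We call $o$ \emph{soft} if $k\ge r$, that is, if $K\ne0$. A
game is \emph{regular} if all its optima are regular.
\end{definition}

These are the usual nondegeneracy conditions of nonlinear programming. Our main
result is the following dichotomy.

\begin{theorem}\label{t:main}
For given action sets, Lebesgue-almost every game is regular. For each regular
game there are constants $c,C>0$ such that the following hold for all $D$.
\begin{itemize}
\item[(i)] If some optimum is soft, then
\[
 cD^{-2}\le V_A-V_D\le CD^{-2}.
\]
\item[(ii)] If no optimum is soft, then $V_A-V_D\le Ce^{-cD}$. Suppose in addition
that, for some optimum $o$, there is a profile $\nu$ with
$\supp\nu^j\subset\supp o^j$ for all $j$ and $g_i(\nu)<V_A$ for all $i\in R$. Then
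also $V_A-V_D\ge e^{-CD}$.
\end{itemize}
\end{theorem}

For two members, the clocks agree exactly with probability of order $1/D$. Thus in
a regular game the coalition cannot keep even the share of its advantage that this
event would suggest. In case (i), on the other hand, no value of $D$ removes the
advantage completely.

Symmetric zero-sum games form a null set, so for them regularity has to be checked.
It holds in the odd man out games and the three-action odd man in game of
\cite{BBDJZ}.

\begin{corollary}\label{c:examples}
Let a symmetric zero-sum game be regular, with $V_A=0$ and with a symmetric Nash
equilibrium that is not pure. Then $-V_D$ has exact order $D^{-2}$. This applies to
three-player odd man out with any number $N\ge2$ of actions. In three-player odd man
in with three actions, $-\frac12-Ce^{-cD}\le V_D\le-\frac12$.
\end{corollary}

The upper bound in Theorem \ref{t:general} is an entropy chain rule, of the kind
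used in \cite{GT} and in correlation rounding \cite{RT}. The upper bound $D^{-2}$
uses the fact that player 1's forecasts form martingales in different directions of
the lattice of clock readings. Convex functions of such forecasts are a standard
tool \cite{AM}. Here we compare two of them, which must nearly agree when the
coalition plays well, but which drift in opposite directions as one clock is moved
against the others. The lower bound $D^{-2}$ comes from perturbing an optimum in an
\emph{imaginary} direction. This resembles the signed mixtures that represent
finite exchangeable sequences \cite{KS}.

\subsection{Plan of the paper}

Section \ref{s:examples} treats the examples. In Section \ref{s:stationary} we
reduce to stationary scripts and prove the upper bound of Theorem \ref{t:general}.
Sections \ref{s:upper} and \ref{s:lower} prove the upper and lower bounds of
Theorem \ref{t:main}, and Section \ref{s:disc} lists open problems. Genericity is
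proved in Appendix \ref{a:generic}, and the second half of Theorem \ref{t:general}
in Appendix \ref{a:many}. Throughout, $|\cdot|$ is the $\ell^1$ norm, so $\phi$ is
convex and $1$-Lipschitz as a function of $\pi$. Constants $c,C$ may change from
line to line. They never depend on $D$ or on the scripts.

\section{Examples}\label{s:examples}

Here $m=2$ and profiles are written $(\mu,\nu)$. We do not rescale payoffs to
$[-1,1]$, since this affects only constants.

\subsection{Odd man out}
The payoff is $g_i=\mu_i+\nu_i-2\mu\cdot\nu$, and $V_S=-2(1-1/N)$. Since
\[
 \max_i(\mu_i+\nu_i)\ge\tfrac12\sum_i(\mu_i+\nu_i)^2
 =2\mu\cdot\nu+\tfrac12\sum_i(\mu_i-\nu_i)^2,
\]
we have $V_A=0$. The optima are the pairs $(p,p)$ with $p$ uniform on a nonempty
set $B$. At such a pair $R=B$, and we take $x=p$. A member's action then gives
$g_x=0$ if it lies in $B$ and $g_x=1/|B|$ otherwise, which is (R1). On $\cT$ we
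have $dg_i(a,b)=a_i+b_i$ for $i\in B$, which gives (R2) and $K=\{(a,-a)\}$. The
quadratic part of $g_x$ on $K$ is $2\sum a_i^2$, which gives (R3). So the game is
regular, and the optimum is soft whenever $|B|\ge2$.

More generally, in a symmetric zero-sum game with $V_A=0$, every symmetric
equilibrium $p$ gives an optimum $(p,\dots,p)$. If $p$ is not pure, symmetry puts a
nonzero vector $(a,-a,0,\dots,0)$ in $K$.

\subsection{Odd man in}
Now $g_i=2\mu\cdot\nu-\mu_i-\nu_i$ and $N=3$. Put $z=\min_i(\mu_i+\nu_i)$. After
relabeling actions and members, $\nu_i\ge\mu_i$ for $i=2,3$, so
$\nu_2,\nu_3\ge z/2$. With $w=\mu_2+\mu_3$ we have $2\mu\cdot\nu\ge zw$ and
$2z\le1+w$. Therefore
\[
 \phi=2\mu\cdot\nu-z\ge-z(1-w)\ge-\tfrac12(1-w^2).
\]
Thus $V_A=-1/2$, as found in \cite{BBDJZ}, and the optima are $\mu=(1,0,0)$,
$\nu=(0,\frac12,\frac12)$ and its relabelings. Here $R=\{2,3\}$, and we take
$x=\nu$. The values of $g_x$ on the actions of the two members are $(-\frac12,0,0)$
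and $(2,-\frac12,-\frac12)$, so (R1) holds. Also $k=1$ and $dg_2=-dg_3\ne0$ on
$\cT$. So the game is regular and no optimum is soft. Corollary \ref{c:examples}
now follows from Theorem \ref{t:main}.

\subsection{An exponentially small positive gap}
Let each member choose a sign, with means $y$ and $z$. Give player 1 five actions,
with payoffs
\[
 2y-3yz,\qquad 2z-3yz,\qquad -y-z-3yz,\qquad y+z-1,\qquad -y-z-1 .
\]
If all five are nonpositive, then
$|y+z|\le3yz\le\frac34(y+z)^2\le\frac34|y+z|$, so $y=z=0$. This is therefore the
only optimum. It is regular, with $x=(\frac14,\frac14,\frac12)$, $r=3$ and $k=2$.
The first three payoffs are negative at $y=z=1$, so both bounds of
Theorem \ref{t:main}(ii) apply.

\section{Stationary scripts and the general bound}\label{s:stationary}

Fix a law for the scripts. For a \emph{site} $\bs\in\Z^m$, let
$\F_\bs=\sigma(Y^j_u:u<s_j,\ 1\le j\le m)$. Let $\pi_\bs$ be the conditional law of
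$(Y^j_{s_j})_j$ given $\F_\bs$, and let $\mu_\bs=(\mu^j_\bs)_j$ be its profile of
marginals. We use repeatedly that
\begin{equation}\label{mart}
 \E[\mu^j_{\bs+\bu}\mid\F_\bs]=\mu^j_\bs
 \qquad\text{if }\bu\ge0\text{ and }u_j=0 .
\end{equation}
Write $\be_j$ for the coordinate vectors and $\one=\sum_j\be_j$. Revealing $\Delta$
and the whole past of the scripts can only help player 1. So every script law gives
\begin{equation}\label{informed}
 V_{D,T}\le\frac1T\sum_{t=1}^T\E\,\phi(\pi_{t\one+\Delta}).
\end{equation}

For a bounded random field $f=(f_\bs)$ depending on the scripts, put
$\av f=\sum_\bs\Pb(\Delta=\bs)\,\E f_\bs$. By \eqref{laplace} and
$e^{1/D}-1\le2/D$,
\begin{equation}\label{shift}
 \bigl|\av{f_{\cdot\pm\be_j}}-\av f\bigr|\le\frac2D\av{|f|},\qquad
 \av{|f_{\cdot+\bu}|}\le e^{|\bu|/D}\av{|f|}.
\end{equation}
Call the scripts \emph{stationary} if their joint law is invariant under a common
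shift. All fields below then satisfy $\E f_{\bs+\one}=\E f_\bs$. Inside
$\av{\cdot}$, a shift by $\one-\be_j$ therefore has the same effect as a shift by
$-\be_j$.

\begin{lemma}\label{l:stationary}
$V_D=\inf\av{\phi(\pi)}$, where the infimum is over stationary scripts.
\end{lemma}

\begin{proof}
The inequality $\le$ follows from \eqref{informed}. For the converse, let $Y$ be
optimal for horizon $T$, and let $a_t$ be the coalition's joint action in round $t$.
Let $\Xi$ consist of $\Delta$ and the entries $Y^j_u$ with $1\le u\le\Delta_j$. Its
entropy is at most $H_0=H(\Delta)+mD\log N$, which does not depend on $T$. The chain
rule gives $\sum_tI(\Xi;a_t\mid a_1,\dots,a_{t-1})\le H_0$. By Pinsker's inequality,
\[
 \frac1T\sum_{t=1}^T\E\,\phi\bigl(\mathrm{Law}(a_t\mid\Xi,a_1,\dots,a_{t-1})\bigr)
 \le V_{D,T}+\sqrt{2H_0/T}.
\]
The conditioning here determines every $Y^j_u$ with $1\le u<t+\Delta_j$.

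Now concatenate independent copies of the block $(Y_u)_{1\le u\le T}$, and shift by
a uniform random phase. The resulting scripts are stationary. By Jensen's
inequality, revealing the phase can only increase $\av{\phi(\pi)}$. For all but an
expected fraction $mD/T$ of the times $t\le T$, every $t+\Delta_j$ lies in $[1,T]$.
At those times the relevant conditional law is that of $a_t$ given $\Delta$ and the
entries just named. A second use of Jensen's inequality gives
$\av{\phi(\pi)}\le V_{D,T}+\sqrt{2H_0/T}+2mD/T$. Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:general}]
Take stationary scripts. Under $\pi_\bs$, let $I^j_\bs$ be the mutual information
between member $j$'s action and the others' actions. By \eqref{shift},
\[
 \av{I^j}=\av{H(\mu^j)}-\av{H(\mu^j_{\cdot+\one-\be_j})}\le\frac{2\log N}{D}.
\]
By the chain rule, the relative entropy of $\pi_\bs$ with respect to the product of
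its marginals is at most $\sum_jI^j_\bs$. Pinsker's inequality gives
$\av{|\pi-\bigotimes_j\mu^j|}\le2\sqrt{m\log N/D}$. Since $\phi(\mu_\bs)\ge V_A$,
Lemma \ref{l:stationary} completes the proof.
\end{proof}

\section{What player 1 can force in a regular game}\label{s:upper}

In this section the game is regular and the scripts are stationary. Define the
\emph{excess} and the \emph{correlation} by
\[
 \cE=\av{\phi(\mu)-V_A}\ge0,\qquad
 \cC=\sum_j\av{|h^j|},\qquad h^j_\bs=\mu^j_{\bs+\one-\be_j}-\mu^j_\bs .
\]
If $\pi^{-j}_\bs$ is the joint marginal of the members other than $j$, then
$\E[\,|h^j_\bs|\mid\F_\bs]=|\pi_\bs-\mu^j_\bs\otimes\pi_\bs^{-j}|$. Split off one
member at a time, and note that taking marginals does not increase the norm. This
gives
\begin{equation}\label{balance}
 V_A-\av{\phi(\pi)}\le\cC-\cE .
\end{equation}
We shall bound $\cC$ in terms of $\cE$.

\subsection{Growth near the optima}

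\begin{lemma}\label{l:growth}
The set $\cO$ of optima is finite, and no two optima differ in exactly one member.
For each $o\in\cO$ and each $j$ there is a linear map $S^j_o$ with the following
property. If $o$ is a nearest optimum to the profile $\mu$, and $u=\mu-o$, then
\begin{equation}\label{growth}
 |u^j-S^j_ou^{-j}|+|u|^2\le C(\phi(\mu)-V_A).
\end{equation}
If no optimum is soft, then also $|u|\le C(\phi(\mu)-V_A)$.
\end{lemma}

\begin{proof}
Fix an optimum $o$. The feasible directions at $o$ form a polyhedral cone that is
invariant under adding elements of $K$. By (R1), $dg_x\ge0$ on this cone, with
equality only on $\cT$. Since $x$ has support $R$, a feasible $u$ with
$\max_{i\in R}dg_i(u)\le0$ must lie in $K$. By homogeneity and compactness modulo
$K$, we get $\max_{i\in R}dg_i(u)\ge c\dist(u,K)$ on the cone. Hence
\[
 \phi(o+u)-V_A\ge c\dist(u,K)-C|u|^2 .
\]
From $\phi\ge g_x$, (R1) and (R3) we also get
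\[
 \phi(o+u)-V_A\ge c|u|^2-C\dist(u,K)^2-C|u|^3 .
\]
Adding a small multiple of the first inequality to the second gives, for small
feasible $u$,
\begin{equation}\label{growth2}
 \phi(o+u)-V_A\ge c\bigl(\dist(u,K)+|u|^2\bigr).
\end{equation}
So the optima are isolated, and hence finite in number. By compactness,
\eqref{growth2} extends to all profiles with nearest optimum $o$. If two optima
differed in one member only, convexity would make the segment between them optimal.

The function $g_x$ is affine in each member's strategy. By (R3), $K$ therefore
contains no nonzero vector with $u^{-j}=0$. So $u^j=S^j_ou^{-j}$ on $K$ for some
linear map $S^j_o$, and $|u^j-S^j_ou^{-j}|\le C\dist(u,K)$ for all $u$. This proves
\eqref{growth}. The last assertion is \eqref{growth2} with $K=0$.
\end{proof}

\subsection{Recognizing the optimum}

Let $o_\bs$ be the optimum nearest to $\mu_\bs$, and put
$\rho_\bs=|\mu_\bs-o_\bs|^2$. Then $\av\rho\le C\cE$. Here and below, ties are
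broken by a fixed rule. The next lemma says that each component of $o_\bs$ can be
recovered from that member's own past. It is trivial if the optimum is unique. It is
needed for symmetric games, which usually have several optima.

\begin{lemma}\label{l:labels}
Let $\cO_j=\{o^j:o\in\cO\}$. There are $\cO_j$-valued variables $\sigma^j_u$, each a
fixed function of $(Y^j_{u-1},Y^j_{u-2},\dots)$, such that, with
$\sigma_\bs=(\sigma^j_{s_j})_j$,
\[
 \av{1_{\{o_\bs\ne\sigma_\bs\}}}\le C(\cE+e^{-cD}).
\]
\end{lemma}

\begin{proof}
We choose a small $\eps>0$ and then a large integer $\ell$, both depending only on
the game. Constants written $C_0$ depend on neither. Let $\tau^j_u$ be the point of
$\cO_j$ nearest to the empirical distribution of $Y^j_{u-\ell},\dots,Y^j_{u-1}$. Let
$\sigma^j_u$ be the most frequent value among $\tau^j_{u-D},\dots,\tau^j_u$. Say
that $j$ \emph{fails} at $\bs$ if $\tau^j_{s_j}\ne o^j_\bs$.

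\smallskip
{\bf 1.} (Lines) Fix $\bs$ and $j$, and let $I$ be $[-D,D]$ or $[0,D]$. Abbreviate
the site $\bs+u\be_j$ by $u$. We claim that, outside an event of probability
$Ce^{-cD}$,
\begin{equation}\label{line}
 \frac{\#\{u\in I: j\text{ fails at }u\}}{|I|}
 \le\eps+\frac{C_0}{D}\sum_{|u|\le D+\ell}\rho_u .
\end{equation}
On the finite set $\cO$, the component $o^j$ is a function of $o^{-j}$. Hence
\[
 |\mu^j_v-o^j_u|\le
 C_0\bigl(\sqrt{\rho_u}+\sqrt{\rho_v}+|\mu^{-j}_v-\mu^{-j}_u|\bigr).
\]
Failure at $u$ means that the empirical distribution is at least a fixed distance
from $o^j_u$. Let $\delta_v$ be the point mass at $Y^j_{s_j+v}$. The indicator of
failure at $u$ is then at most
\[
 C_0\Bigl(\Bigl|\frac1\ell\sum_{v=u-\ell}^{u-1}(\delta_v-\mu^j_v)\Bigr|^2
 +\frac1\ell\sum_{v=u-\ell}^{u-1}|\mu_v^{-j}-\mu_u^{-j}|^2
 +\rho_u+\frac1\ell\sum_{v=u-\ell}^{u-1}\rho_v\Bigr).
\]
The first term in parentheses is bounded and $\F_u$-measurable, and its conditional
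mean given $\F_{u-\ell}$ is at most $N/\ell$. Take $\ell$ large and apply Azuma's
inequality on each residue class modulo $\ell$. This term then contributes at most
$\eps/2$ to \eqref{line}, outside an event of probability $Ce^{-cD}$.

By \eqref{mart}, $\mu^{-j}_u$ is a bounded martingale. Sort the second term by the
lag $u-v$ and by residue class modulo the lag. Its sum over $u$ is then bounded by
at most $\ell^2$ quadratic variations of bounded martingales. Such a quadratic
variation has an exponential tail: after any stopping time its expected remainder is
bounded, so one may iterate Markov's inequality. Thus the second term also
contributes at most $\eps/2$, outside an event of probability $Ce^{-cD}$. This
proves \eqref{line}.

\smallskip
{\bf 2.} (Boxes) Let $Q=[-D,D]^m$ and $Q_j=\{\bu\in[0,D]^m:u_j=0\}$, as sets of
integer points. Let $G_\bs$ be the event that both of the following hold.
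\begin{itemize}
\item[(a)] Each member fails on at most a fraction $2\eps$ of $\bs+Q$.
\item[(b)] For each $j$, each member other than $j$ fails on at most a fraction
$2\eps$ of $\bs+Q_j$, and the average of $\rho$ over $\bs+Q_j$ is at most $\eps$.
\end{itemize}
Apply \eqref{line} to the $O(D^{m-1})$ coordinate lines in these sets, and apply
Markov's inequality to the averages of $\rho$ that result. By \eqref{shift}, each
such average has $\av{\cdot}$-mean at most $C\cE$. Therefore
\begin{equation}\label{badbox}
 \av{1_{G^c}}\le C(\cE+e^{-cD}).
\end{equation}

Fix scripts in $G_\bs$, and choose $\bu$ uniformly in $Q$. The tuple
$(\tau^j_{s_j+u_j})_j$ has independent components. By (a), it lies in $\cO$ with
probability at least $1-2m\eps$. If we resample one coordinate $u_j$, then both
tuples lie in $\cO$ with probability at least $1-4m\eps$. In that case they are
equal, by Lemma \ref{l:growth}. Hence $\tau^j$ takes a single value $\bar o^j$ on a
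fraction at least $1-4m\eps$ of $s_j+[-D,D]$. For small $\eps$, it follows that
$\bar o\in\cO$ and $\sigma_\bs=\bar o$.

By (b), we have $o^{-j}_{\bs+\bu}=\bar o^{-j}$ on all but a fraction $C_0\eps$ of
$Q_j$. At those points $o_{\bs+\bu}=\bar o$. So the average $\bar\mu^j$ of $\mu^j$
over $\bs+Q_j$ satisfies $|\bar\mu^j-\sigma^j_{s_j}|\le C_0\sqrt\eps$ on $G_\bs$.

\smallskip
{\bf 3.} (Return to the site $\bs$) By \eqref{mart},
$\mu^j_\bs=\E[\bar\mu^j\mid\F_\bs]$. Since $\sigma_\bs$ is $\F_\bs$-measurable,
\[
 |\mu^j_\bs-\sigma^j_{s_j}|\le C_0\sqrt\eps+2\Pb(G_\bs^c\mid\F_\bs).
\]
Suppose that $\rho_\bs\le\eps$ and $\Pb(G_\bs^c\mid\F_\bs)\le\eps$. Then
$|o^j_\bs-\sigma^j_{s_j}|\le C_0\sqrt\eps$ for every $j$. For small $\eps$ this
forces $o_\bs=\sigma_\bs$. Markov's inequality and \eqref{badbox} finish the proof.
\end{proof}

\subsection{The main inequality}

Put $\cE'=\cE+e^{-c_1D}$, where $c_1>0$ is at most the constant $c$ of
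Lemma \ref{l:labels}. The constants in the next statement do not depend on $c_1$.

\begin{proposition}\label{p:main}
We have $\cC\le CD^{-1/2}(\cE')^{3/4}$. If no optimum is soft, then
\[
 \cC\le C\cE'\sqrt{\log(1+1/\cE')/D}.
\]
\end{proposition}

\begin{proof}
Fix a member $j$ and an action $\alpha\in A_j$. Define two bounded real fields. The
first is
\[
 X_\bs=(\mu^j_\bs-\sigma^j_{s_j})(\alpha).
\]
The second is $X'_\bs=\bigl(S^j_o(\mu^{-j}_\bs-o^{-j})\bigr)(\alpha)$ if there is an
optimum $o$ with $o^{-j}=\sigma_\bs^{-j}$, and $X'_\bs=0$ otherwise. Such an $o$ is
unique when it exists.

Each $\sigma^{j}$ depends only on member $j$'s own past. So by \eqref{mart}, $X$ is
a martingale in the direction $\one-\be_j$, while $X'$ is a martingale in the
direction $\be_j$. Write $X^+_\bs=X_{\bs+\one-\be_j}$, and note that
$h:=X^+-X=h^j(\alpha)$. Lemmas \ref{l:growth} and \ref{l:labels}, with
\eqref{shift}, give
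\begin{equation}\label{moments}
 \av{|X-X'|}+\av{X^2}+\av{(X^+)^2}\le C\cE'.
\end{equation}

Let $\psi$ be convex and $1$-Lipschitz, and put $f=\psi(X)-\psi(X')$. By
stationarity,
\[
 \av{f_{\cdot-\be_j}}-\av f
 =\av{\psi(X^+)-\psi(X)}+\av{\psi(X')-\psi(X'_{\cdot-\be_j})}.
\]
The last term is nonnegative, by Jensen's inequality. Hence, by \eqref{shift} and
\eqref{moments},
\begin{equation}\label{key}
 \av{\psi(X^+)-\psi(X)}\le\frac2D\av{|X-X'|}\le\frac{C\cE'}{D}.
\end{equation}
For $\delta>0$, take $\psi'(z)=\frac12\arctan(z/\delta)$, so that
$\psi''(z)=\delta/(2(\delta^2+z^2))$. Since $\av{\psi'(X)h}=0$, Taylor's formula and
\eqref{key} give
\[
 \Bigl\langle\frac{\delta h^2}{4(\delta^2+X^2+(X^+)^2)}\Bigr\rangle
 \le\frac{C\cE'}{D}.
\]
By the Cauchy--Schwarz inequality and \eqref{moments},
\[
 \av{|h|}^2\le\frac{C\cE'}{D\delta}(\delta^2+\cE').
\]
Choose $\delta=\sqrt{\cE'}$ and sum over $j$ and $\alpha$. This proves the first
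assertion.

If no optimum is soft, the same two lemmas give $\av{|X|}+\av{|X^+|}\le C\cE'$. Now
take $\psi''(z)=1/(\delta+|z|)$, with $\psi(0)=\psi'(0)=0$. Then
$0\le\psi(z)\le|z|\log(1+1/\delta)$ on $[-1,1]$. Taylor's formula and \eqref{shift}
give
\[
 \Bigl\langle\frac{h^2}{2(\delta+|X|+|X^+|)}\Bigr\rangle
 \le\av{\psi(X^+)-\psi(X)}\le\frac2D\av{\psi(X)}
 \le\frac{C\cE'\log(1+1/\delta)}{D}.
\]
Apply the Cauchy--Schwarz inequality with $\delta=\cE'$, and sum as before.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t:main}]
By \eqref{balance} and Proposition \ref{p:main},
\[
 V_A-\av{\phi(\pi)}\le\sup_{z\ge0}\bigl(CD^{-1/2}z^{3/4}-z\bigr)+e^{-c_1D}
 \le CD^{-2}.
\]
If no optimum is soft, use $\log(1+1/\cE')\le c_1D+1$ to get
$\cC\le C\sqrt{c_1+1/D}\,\cE'$. For $c_1$ small and $D$ large this is at most
$\cE'$, and \eqref{balance} gives $V_A-\av{\phi(\pi)}\le e^{-c_1D}$. The remaining
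values of $D$ are absorbed in the constant. In both cases Lemma \ref{l:stationary}
completes the proof.
\end{proof}

\section{What the coalition can force}\label{s:lower}

We use scripts made of independent, identically distributed blocks of length $L$.
Call a round \emph{aligned} if all members are reading the same block. The expected
long-run fraction of rounds that are not aligned is at most
$\sum_j\E|\Delta_j|/L\le mD/L$. We bound $V_D$ by \eqref{informed}.

\subsection{Tilted blocks}

Fix an optimum $o$. For each $j$, let $\nu^j$ be a \emph{complex} vector that sums
to one and vanishes off $\supp o^j$. Let $\E^*$ refer to the law on a block under
which all entries are independent and $Y^j_u\sim o^j$. Put
\[
 \Lambda=\prod_{j=1}^m\prod_{u=1}^L\frac{\nu^j(Y^j_u)}{o^j(Y^j_u)},\qquad
 \omega=\max_{j}\max_{\alpha\in\supp o^j}\frac{|\nu^j(\alpha)|}{o^j(\alpha)}\ge1.
\]
Each factor of $\Lambda$ has mean one. If $0<\eps\le1/4$ and
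$\eps\omega^{mL}\le1/2$, then $1-\eps+\eps\re\Lambda$ is a probability density with
respect to this law, and it is at least $1/4$. The coalition draws each block from
it.

Suppose that some entries of a block have been revealed, and let $\Lambda'$ be the
product of their factors. The revealed entries have density
$1-\eps+\eps\re\Lambda'$. If $B$ is the set of members now reading the block, their
next actions have conditional law
\begin{equation}\label{tilt}
 \frac{(1-\eps)\bigotimes_{j\in B}o^j
 +\eps\re\bigl(\Lambda'\bigotimes_{j\in B}\nu^j\bigr)}{1-\eps+\eps\re\Lambda'}.
\end{equation}
At any site, $\pi_\bs$ is a product of at most $m$ laws of this form. In both
constructions below, $\pi_\bs$ is always so close to $\bigotimes_jo^j$ that its best
replies lie in $R$. In an aligned round we then have
\begin{equation}\label{aligned}
 \E\,\phi(\pi_\bs)-V_A
 =\eps\,\E^*\max_{i\in R}\re\bigl(\Lambda'(g_i(\nu)-V_A)\bigr),
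\end{equation}
where $g_i$ is extended multilinearly.

\subsection{Soft optima}

Let $o$ be regular and soft, and choose $a\in K$ with $a\ne0$. Let $q_i$ be the
coefficient of $z^2$ in $g_i(o+za)$. By (R3), $\gamma=\sum_ix_iq_i>0$. By (R1) and
(R2), the image of $\cT$ under $(dg_i)_{i\in R}$ is the hyperplane $x^\perp$. So
there is $b\in\cT$ with $dg_i(b)=\gamma-q_i$ for all $i\in R$. For small complex $z$
it follows that
\[
 g_i(o+za+z^2b)=V_A+\gamma z^2+O(|z|^3),\qquad i\in R .
\]

Real values of $z$ help player 1. We take $z=\sqrt{-1}\,\theta$ with $\theta>0$
small, and put $\nu=o+za+z^2b$. The first-order term is imaginary, so
$\omega\le1+C\theta^2$. We may therefore take $\eps=1/4$ and
$L=\lfloor c\theta^{-2}\rfloor$, with $c$ chosen so that $\omega^{mL}\le2$.

By \eqref{tilt}, every $\pi_\bs$ is within $C\theta$ of $\bigotimes_jo^j$. So
$\phi(\pi_\bs)\le V_A+C\theta$ in every round. Since $\E^*\Lambda'=1$ and
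$|\Lambda'|\le2$, the right side of \eqref{aligned} is
$-\gamma\theta^2/4+O(\theta^3)$. The fraction of rounds that are not aligned is at
most $CD\theta^2$. Hence
\[
 V_D\le V_A-\gamma\theta^2/4+CD\theta^3 .
\]
Taking $\theta$ to be a small multiple of $1/D$ proves the lower bound in
Theorem \ref{t:main}(i).

\subsection{Rare blocks}

Let $o$ and $\nu$ be as in Theorem \ref{t:main}(ii), and choose $\eta>0$ with
$g_i(\nu)\le V_A-\eta$ for $i\in R$. Now $\Lambda'\ge0$. Take
$\eps=c\,\omega^{-mL}$, with $c$ so small that the best replies stay in $R$. The
right side of \eqref{aligned} is then at most $-\eps\eta$.

The expected distance of the law \eqref{tilt} from $\bigotimes_{j\in B}o^j$ is at
most $2\eps$. So a round that is not aligned pays at most $V_A+2m\eps$ in
expectation. If $L$ is a large enough multiple of $D$, we get
$V_D\le V_A-\eps\eta/2$. This proves the lower bound in Theorem \ref{t:main}(ii).

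\section{Discussion and open problems}\label{s:disc}

Against members who have no feedback and whose clock errors follow \eqref{laplace},
player 1 can approach $V_A$ however much they have arranged in advance. In a regular
game, the remaining advantage is polynomial in $1/D$ exactly when some optimum
admits a joint deviation that costs nothing to first order.

The informational assumptions matter. Members who could count the rounds played
would have a common clock. A player 1 who saw nothing would be held to $V_S$ by a
single joint action, drawn once and then repeated. Our results do not cover Guts as
played at the table, where a player's threshold is not observed directly.

\subsection{Open problems}

For a fixed game that is not regular, our only upper bound is of order $D^{-1/2}$.
We do not know the slowest rate that actually occurs. In the soft case it is natural
to ask whether $D^2(V_A-V_D)$ converges, and to find the limit for odd man out.
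Section \ref{s:upper} uses the full strength of \eqref{shift}, so errors with
bounded support need a separate analysis. Finally, player 1's strategy comes from
the minimax theorem. It would be useful to have an explicit rule that attains the
rate $D^{-2}$.

\appendix

\section{Almost every game is regular}\label{a:generic}

We use the standard argument by Sard's theorem; compare \cite{H,SR}. Fix a payoff
array, and add $v_i+\sum_jw_j(\alpha_j)$ to its entry at
$(i,\alpha_1,\dots,\alpha_m)$. The set of regular games is semialgebraic, hence
measurable. By Fubini's theorem it suffices to prove regularity for almost every
$(v,w)$.

At an optimum $o$, no feasible direction makes all $dg_i$, $i\in R$, negative. The
minimax theorem then gives a probability vector $x$, supported on a subset $R_0$ of
$R$, such that $dg_x\ge0$ in all feasible directions (cf.\ \cite{vSK}). Put
$B_j=\supp o^j$. The pair $(x,o)$ satisfies two sets of equations. The $g_i$ with
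$i\in R_0$ are equal. For each $j$, all actions in $B_j$ give the same value of
$g_x$.

There are finitely many choices of $R_0$ and $(B_j)$. For each choice, this is a
system of $|R_0|-1+k$ polynomial equations in as many unknowns. The parameters enter
only through the constant terms, as differences of the $v_i$ with $i\in R_0$ and of
the $w_j(\alpha)$ with $\alpha\in B_j$. These differences range freely. By Sard's
theorem, for almost all their values every solution has invertible Jacobian, so the
solutions form a countable set. At a given solution, a tie with an action outside
$R_0$ or $B_j$ fixes one of the remaining parameters. So for almost all $(v,w)$
there is no such tie. Then $R_0=R$ and (R1) holds.

In suitable coordinates the Jacobian is
$\left(\begin{smallmatrix}0&G\\G^{T}&\mathcal H\end{smallmatrix}\right)$. The rows
of $G$ are the $r-1$ differences of the forms $dg_i|_\cT$, and $\mathcal H$ is the
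Hessian of $g_x$ on $\cT$. Since $dg_x|_\cT=0$, we have $\ker G=K$. Invertibility
implies that $G$ is onto, which is (R2), and that $\mathcal H$ is nondegenerate on
$K$. Near $o$, the points of $o+\cT$ at which the $g_i$, $i\in R$, agree form a
manifold with tangent space $K$. On this manifold $\phi=g_x$. Optimality gives
$\mathcal H\ge0$ on $K$, and (R3) follows. \qed

\section{Games with many actions}\label{a:many}

We prove the second assertion of Theorem \ref{t:general}. The random coding step is
a form of Wyner's soft covering argument \cite{W,Cu}. Put
\[
 L=8D,\qquad M=\lfloor N/L\rfloor,\qquad
 \gamma^2=\min\Bigl\{\frac14,\frac{\log N}{2L}\Bigr\},\qquad
 \kappa=2Le^{\gamma^2L/2}M^{-1/2}.
\]
If $N\ge CD^8$ with $C$ large, then $\kappa\le(2L)^{3/2}N^{-1/4}$ and
$\gamma\ge(2L)^{-1/2}$, so $2\kappa\le\gamma/16$.

\subsection*{The game}
Write $[L]=\{1,\dots,L\}$. For $s,t\in[L]$ and $\alpha,\beta\in[M]$, choose
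independent uniform vectors $\xi_{s,\alpha},\eta_{t,\beta}\in\{\pm1\}^L$. Let
$\E_0$ be expectation over this choice. The members' actions are the pairs
$(s,\alpha)$ and $(t,\beta)$. An action of player 1 is a table
$b:[L]^2\to\{\pm1\}$. With $y=\xi_{s,\alpha}(t)$ and $z=\eta_{t,\beta}(s)$, his
payoff is
\[
 \tfrac14b(s,t)(y+z)-\tfrac12yz .
\]
Under any profile, $y$ and $z$ are independent given $(s,t)$. If their conditional
means are $p$ and $q$, the best table entry earns $\frac14|p+q|-\frac12pq$. This
lies between $0$ and $\frac12(|p|+|q|)$. In particular $V_A\ge0$, for every choice
of the vectors.

\subsection*{The scripts}
Use independent blocks of length $L$. At position $s$ the first member plays
$(s,\alpha_s)$, and at position $t$ the second plays $(t,\beta_t)$. The $2L$ indices
have density $W/\mathcal Z$ with respect to the uniform law, where $\mathcal Z>0$ is
the normalizing constant and
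\[
 W=\prod_{s,t\in[L]}\bigl(1+\gamma\,\xi_{s,\alpha_s}(t)\,\eta_{t,\beta_t}(s)\bigr).
\]
Note that $\E_0\mathcal Z=1$.

Declare some of the $2L$ indices to be revealed, and let $f$ be a function of the
selected vectors with $|f|\le1$. Let $A_f$ be the uniform average of $Wf$ over the
unrevealed indices. Let $A^0_f$ be the corresponding average in which each
unrevealed vector ranges over all of $\{\pm1\}^L$. With $\E_1$ denoting the uniform
average over the revealed indices, we claim that
\begin{equation}\label{cover}
 \E_0\E_1|A_f-A_f^0|\le\kappa .
\end{equation}
To see this, change the range of one vector at a time. Write $W=W'W''$, where $W'$
is the product of the $L$ factors that contain this vector. Given the other vectors,
the average of $W'f$ over its index is a mean of $M$ independent terms, each with
second moment at most $(1+\gamma^2)^L$. Also $W''\ge0$ has mean one. So each of the
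at most $2L$ changes costs at most $e^{\gamma^2L/2}M^{-1/2}$, which gives
\eqref{cover}.

When all vectors range over the whole cube, $W$ is the density of $L^2$ independent
pairs of unbiased signs with correlation $\gamma$. In an aligned round, neither sign
of the pair $(y,z)$ has been revealed. So if $f$ is the payoff for either value of
$b(s,t)$, then $A_f^0=-\frac\gamma2A^0_1$. Since $\E_0\E_1A_1^0=1$, \eqref{cover}
gives
\[
 \E_0\bigl[\mathcal Z\,\E\phi(\pi_\bs)\bigr]\le-\gamma/2+2\kappa .
\]
In a round that is not aligned, $y$ and $z$ come from different blocks. They are
conditionally independent, with means $p$ and $q$, say. Within the block of $y$ we
have $|A^0_y|\le\gamma A^0_1$, so $\E_0[\mathcal Z\,\E|p|]\le\gamma+\kappa$. The
same holds for $q$. Hence $\E_0[\mathcal Z\,\E\phi(\pi_\bs)]\le\gamma+\kappa$ in
such a round.

The expected fraction of aligned rounds is at least $1-2D/L=3/4$. By
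\eqref{informed},
\[
 \E_0[\mathcal ZV_D]\le-\tfrac38\gamma+\tfrac14\gamma+2\kappa\le-\gamma/16 .
\]
Since $\E_0\mathcal Z=1$, some choice of the vectors has $V_D\le-\gamma/16$.
Together with $V_A\ge0$, this proves the assertion. \qed

\end{document}
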